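# Sharp Thresholds for Between-Row Network Inference in the Weakly Coupled Strong Product Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong product model describes a data matrix by a network on its rows and two networks on its columns, one acting within rows and one between them. We ask how weak a between-row edge can be and still be found from a single matrix, when the row network is itself faint.

We consider $n$ rows and $p=n^{\beta+o(1)}$ columns, with $2/3<\beta<1$. The column matrices are well conditioned, the row and between-row networks have bounded degree, and the row precision matrix has constant diagonal. Neighbouring rows share $h=O(\log n)$ nats of information.

For every such row network we give a combinatorial formula for an effective sample size $N$. The weakest detectable edge has strength $\sqrt{p/N}$, up to logarithmic factors and an arbitrarily small relative change in $h$. For cycles and square lattices, there is a range in which the between-row network can be recovered exactly although almost none of the row network can.

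Our estimator is given the unlabelled shape of the row network. We prove that this is unnecessary for planar and lattice networks, and necessary for some others. The estimator takes exponential time in general, and polynomial time for planar and lattice networks when the between-row matrix tends to the identity.

## 1 INTRODUCTION

A gene expressed in one cell can affect a different gene in a neighbouring cell. To measure such an effect, one would normally compare cells that are known to be neighbours. Single-cell RNA sequencing does not allow this: the tissue is dissociated before it is measured, so the rows of the resulting cell-by-gene matrix arrive in no meaningful order.

Andrew, Westhead and Cutillo (2025) proposed the strong product model for this situation. It learns a cell network together with two gene networks, one within cells and one between them. They observed that performance depends heavily on the relative strength of the two gene networks, and left recovery rates in terms of this ratio as an open problem.

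The between-row network is the delicate one, because it only acts along edges of the row network. If those edges can be found, each supplies a sample. When rows interact weakly, most edges cannot be found, and it is unclear how many samples remain. Do we have to learn which cells interact before we can learn how they interact?

In the regime described in the abstract, we answer this question for each row network separately. The answer depends on how many small, densely connected groups of rows the network contains.

## 2 BACKGROUND

Single-sample rates are known for the Kronecker product (Zhou, 2014) and the Kronecker sum (Kalaitzis et al., 2013; Greenewald et al., 2019). Those models have only one column network, which already affects the distribution of each individual row. The strong product has precision matrix

$$\Psi_1\otimes\Theta+I\otimes\Psi_{2,w},$$

where $\Psi_1$ carries the row network, $\Psi_{2,w}$ the within-row network and $\Theta$ the between-row network. Andrew et al. (2025) characterize its non-identifiabilities, but give no recovery rates.

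When the row network is a perfect matching, our problem is a version of the *broken sample* problem (DeGroot & Goel, 1980; Bai & Hsing, 2005). For weakly correlated Gaussian pairs, dependence can be detected as soon as $h\to\infty$ (Jiao et al., 2025), while recovering almost all pairs needs $h\approx\log n$ (Dai et al., 2019). Wang and Hu (2026) and Niu et al. (2026) study recovery of the correspondence when the joint law is unknown. In shuffled regression, Gong et al. (2026) show that a parameter can be estimable when the correspondence is not. These works concern independent pairs or tuples, whereas our rows may form one connected Markov field.

A second relevant literature recovers a hidden graph from independent noisy edges (Mossel et al., 2023; Lee et al., 2025; Hou & Liu, 2026). Its thresholds, like ours, are extremal problems over subgraphs. Our target is a different graph, and we must count recoverable row edges even when they are a polynomially small fraction of the total.

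We borrow several standard ideas. These are scan statistics (Addario-Berry et al., 2010), square-root boundaries for sparse Gaussian signals (Ingster, 1997; Donoho & Jin, 2004), and fractional moments (Gallager, 1965).

## 3 OUR CONTRIBUTIONS

Under the assumptions of Section 4.2, we define an effective sample size for any signed, weighted row network of bounded degree (Section 4.3). We construct an estimator that attains it (Sections 4.5 and 4.6). We then prove that no method does substantially better, even one that knows everything except the row labels and the entry being tested (Sections 4.7 and 4.8). Both bounds hold for each parameter value, rather than only in the worst case.

Section 5 gives thresholds with exact constants and expresses them in terms of the ratio of Andrew et al. It also shows that knowing the shape of the row network can change the threshold.

## 4 METHODOLOGY

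### 4.1 Notation

The data matrix $X$ is $n\times p$ with rows $x_i$, and $\mathrm{vec}[X]$ stacks these rows. We put $L=\log n$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

A *row matrix* is a symmetric matrix with zero diagonal, viewed as a weighted graph. For these we write

$$\langle A,B\rangle=\sum_{i<j}A_{ij}B_{ij},\qquad |A|^2=\langle A,A\rangle .$$

Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. We fix $\epsilon\in(0,1)$ and put $\eta=\epsilon/100$. Implied constants depend only on quantities declared to be fixed.

### 4.2 The Weakly Coupled Model

Suppose that $\Psi_1=\psi I-\rho A$ for a row matrix $A$, and put $C=\psi\Theta+\Psi_{2,w}$. The strong product model becomes

$$\mathrm{vec}[X]\sim\mathcal N\big(0,(I\otimes C-\rho A\otimes\Theta)^{-1}\big).\tag{1}$$

We make the following assumptions throughout, with $d,\kappa,\beta$ fixed.

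- **A1.** $p=n^{\beta+o(1)}$, where $2/3<\beta<1$.
- **A2.** $A$ is a row matrix with entries in $[-1,1]$ and at most $d$ nonzero entries per row.
- **A3.** $C$ and $\Theta$ have eigenvalues in $[1/\kappa,\kappa]$, and $\Theta$ has at most $d$ nonzero off-diagonal entries per row. $C$ may be dense.
- **A4.** $0<\rho\le\kappa\sqrt{L/p}$.

The whitened rows $z_i=C^{1/2}x_i$ have joint precision $I-A\otimes R$. Here

$$R=\rho\,C^{-1/2}\Theta C^{-1/2},\qquad\text{and we set}\qquad h=\tfrac12\|R\|_F^2 .$$

To first order, $h$ is the mutual information between two rows joined by an edge of weight one. The assumptions give $\rho=o(n^{-1/3})$, $h\asymp\rho^2p$ and $h\le\kappa^6L/2$.

We say the rows are *shuffled* if $A$ is replaced by $A^\pi=(A_{\pi(i)\pi(j)})$ for an unobserved uniform permutation $\pi$.

### 4.3 The Effective Sample Size

For a set $U$ of rows, let $w(U)=\sum_{i<j\in U}A_{ij}^2$. In an unweighted graph, this counts the edges inside $U$.

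**Definition 1.** Let $v\ge2$ and $1\le k\le m$ be integers. The tuple $(v,m,k,w)$ is *visible at level $h$* if there are $m$ disjoint sets $U$ of $v$ rows, each with $w(U)\ge w$, and

$$\sqrt{\log(n^v/k)}\le\sqrt{\log(m/k)}+\sqrt{hw}.\tag{2}$$

The *effective sample size* $N_A(h)$ is the largest value of $kv$ over visible tuples, or zero if there are none. We write $N^\pm=N_A((1\pm\epsilon)h)$.

To interpret (2), imagine scoring every group of $v$ rows for dependence. The $k$-th best of the $m$ true groups scores about $\sqrt{2hw}+\sqrt{2\log(m/k)}$. The $k$-th best of the roughly $n^v$ accidental groups scores about $\sqrt{2\log(n^v/k)}$. Visibility says that $k$ true groups rise above the accidents.

Since $m\le n$, and $\sqrt{vL-t}-\sqrt{L-t}$ increases with $t$, visibility implies

$$\sqrt{hw}\ge(\sqrt v-1)\sqrt L.\tag{3}$$

As $w\le dv/2$, it follows that $N_A(h)=0$ unless $h\gtrsim L$.

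**Theorem 1.** *Assume A1–A4, and let $0<\omega\le1$, possibly depending on $n$. There is a constant $K$ for which the following hold.*

*(a) If $\omega^2N^-\ge pL$, then w.h.p. Algorithm 1 returns every pair $a\ne b$ with $|\Theta_{ab}|\ge\omega$ and no pair with $\Theta_{ab}=0$. The algorithm is given $A$ up to relabelling, but not $C$, $\Theta$, $\rho$ or $\omega$.*

*(b) Suppose the rows are shuffled and $\omega^2N^+\le pL^{-K}$. Changing any one pair $\Theta_{ab}=\Theta_{ba}$ by at most $\omega$ changes the law of $X$ by $o(1)$ in total variation.*

*(c) If the rows are shuffled, every estimator $\hat A$ whose values satisfy A2 has*

$$\mathbb E\langle\hat A,A^\pi\rangle\le L^K\sqrt{n(N^++n^{2/3})}.$$

Parts (a) and (b) place the weakest detectable edge at $\sqrt{p/N}$. Part (c) says that the row network is almost entirely hidden whenever $N^+$ is polynomially smaller than $n$.

Call the row graphs *hyperfinite* if the following holds for every $\delta>0$, with a fixed bound $r(\delta)$. Every set $U$ of rows can be split into parts of size at most $r(\delta)$, with at most $\delta|U|$ edges between parts. Subgraphs of fixed-dimensional lattices have this property, as do planar graphs of bounded degree (Lipton & Tarjan, 1980).

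**Theorem 2.** *Assume A1–A4.*

*(a) For hyperfinite row graphs, Theorem 1(a) holds without being given $A$. For arbitrary row graphs, the same is true if $N^-$ is computed using only tuples with $v\le r$, for any fixed $r$.*

*(b) In both cases the algorithm can be run in polynomial time, if $h$ is replaced in $N^-$ by*

$$h_0=\frac{\mathrm{tr}(RC^{-1})^2}{2\|C^{-1}\|_F^2}.$$

*If $\|\Theta-I\|\to0$, then $h_0=(1-o(1))h$.*

### 4.4 A Moment Formula

Both directions rest on one calculation. It says that bilinear scores of row pairs have nearly the same exponential moments as independent Gaussians.

**Lemma 1.** *Let $R,W$ be symmetric matrices of any common size, with operator norms at most $n^{-1/3}$ and squared Frobenius norms $O(L)$. Let $(z_i)$ be centred Gaussian with precision $I-A\otimes R$, where $A$ satisfies A2. Let $B$ be a row matrix with bounded entries, bounded degree and at most $u$ nonzero rows. Then*

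$$\log\mathbb E\exp\sum_{i<j}B_{ij}z_i^TWz_j=\langle A,B\rangle\,\mathrm{tr}(RW)+\tfrac12|B|^2\|W\|_F^2+O(un^{-1/3}L).$$

*The mean of the sum equals the first term, up to the same error.*

*Proof.* Put $\Sigma=(I-A\otimes R)^{-1}$ and $M=B\otimes W$. The left side is

$$-\tfrac12\log\det(I-\Sigma M)=\sum_{j\ge1}\frac{\mathrm{tr}[(\Sigma M)^j]}{2j}.$$

Both $\|M\|$ and $\|\Sigma-I\|$ are $O(n^{-1/3})$, and $\|M\|_F^2=2|B|^2\|W\|_F^2=O(uL)$. The terms with $j\ge2$ therefore sum to $\frac14\|M\|_F^2+O(un^{-1/3}L)$.

The term $j=1$ is the mean, and equals $\frac12\sum_{l\ge0}\mathrm{tr}(A^lB)\,\mathrm{tr}(R^lW)$. Here $l=0$ gives zero, $l=1$ gives $\langle A,B\rangle\mathrm{tr}(RW)$, and each $l\ge2$ gives $O(ud^ln^{-(l-1)/3}L)$. ∎

### 4.5 Derivation of the Estimator

To test a pair of columns, we set them aside and use the other columns to search for interacting rows. We then measure the two held-out columns along the rows that were found. The search has two ingredients.

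*Candidates* are guesses for $\Theta$. The set $\mathcal C$ is either $\{I\}$ or an entrywise $1/L$-net of the matrices $\Theta$ allowed by A3. In both cases $\log|\mathcal C|=O(pL)$.

*Templates* are guesses for a part of $A$. A template is a row matrix $T$ on $v$ vertices.

- For each $2\le v\le r$, we include a finite $\eta$-net of the sphere $|T|=1$. The constant $r$ is chosen in Lemma 3.
- If $A$ is given up to relabelling, then for each $v$ we also include its restriction to a heaviest $v$-set, provided that set has weight at least $\kappa^{-6}v$.

Every template has bounded entries, bounded degree and $|T|^2\asymp v$. A *placement* of $T$ is the $n\times n$ matrix obtained by putting it on $v$ distinct rows.

> **Algorithm 1** Between-Row Network Estimator
>
> For each pair of columns $S=\{a,b\}$:
>
> **Step 1 (search).** For each $\Theta'\in\mathcal C$, let $\Theta'_{-S}$ be $\Theta'$ with the rows and columns in $S$ set to zero. Put
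> $$Z_{ij}=x_i^T\Theta'_{-S}x_j/\hat\sigma,\qquad \hat\sigma^2=n^{-2}\sum_{i,j}(x_i^T\Theta'_{-S}x_j)^2 .$$
> For each template $T$ and each $k$ with $p\sqrt L\le kv\le n$, put $\tau=\sqrt{2\log(n^v/k)}$. Greedily collect vertex-disjoint placements $B'$ whose *score* $\langle B',Z\rangle/|T|$ is at least $(1+\eta)\tau$. If $k$ are found, *accept* their sum $B$, and call $u=kv$ its size.
>
> Keep an accepted $B$ of largest size. If there is none, report no edge.
>
> **Step 2 (test).** Let $H$ project onto the span of the columns outside $S$, and put $\Pi=I-H$. Set
> $$\tilde B=\Pi B\Pi-\frac{\mathrm{tr}(\Pi B)}{\mathrm{tr}\,\Pi}\Pi,\qquad \hat D=\Big(\frac{X_S^T\Pi X_S}{\mathrm{tr}\,\Pi}\Big)^{-1}.$$
> Report an edge if $|(\hat DX_S^T\tilde BX_S\hat D)_{ab}|\ge\sqrt u\,L^{3/4}$.

### 4.6 Recovery

We use the Hanson–Wright inequality (Rudelson & Vershynin, 2013). For a centred Gaussian vector $g$ whose covariance has norm $O(1)$, it states that

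$$|g^TQg-\mathbb Eg^TQg|\lesssim\|Q\|_F\sqrt t+\|Q\|t$$

with probability at least $1-2e^{-t}$. Applying it over a net of the unit sphere in $\mathbb R^p$, and using Gaussian tails for the entries, shows that w.h.p.

$$\Big\|\frac1n\sum_iz_iz_i^T-I\Big\|=o(1),\qquad\max_{i,a}|X_{ia}|=O(\sqrt L).\tag{4}$$

Put $\sigma=\|C^{-1/2}\Theta'_{-S}C^{-1/2}\|_F\asymp\sqrt p$ and $W=C^{-1/2}\Theta'_{-S}C^{-1/2}/\sigma$. Then

$$Z_{ij}=(\sigma/\hat\sigma)\,z_i^TWz_j .$$

Since $\hat\sigma^2=\mathrm{tr}[(\Theta'_{-S}X^TX/n)^2]$, (4) gives $\hat\sigma/\sigma\to1$ uniformly in $\Theta'$ and $S$. Also $\|W\|=O(p^{-1/2})$, so Lemma 1 applies to $\lambda W$ whenever $\lambda=O(\sqrt L)$.

We first show that the search is not fooled by noise.

**Lemma 2.** *W.h.p., for every $S$, every accepted $B$ of size $u$ satisfies $\langle A,B\rangle\gtrsim u$.*

*Proof.* Fix $S,\Theta',T,k$ and a sum $B$ of $k$ disjoint placements. Put

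$$V=\frac1{|T|}\sum_{i<j}B_{ij}z_i^TWz_j,\qquad\mu=\frac{\langle A,B\rangle\,\mathrm{tr}(RW)}{|T|}.$$

We have $\tau^2\asymp vL$ and $|B|^2=k|T|^2$. Lemma 1 gives $\log\mathbb Ee^{\tau(V-\mu)}=k\tau^2/2+o(u)$, and hence

$$\mathbb P\big(V-\mu\ge(1+\eta/3)k\tau\big)\le\exp\big(-k\tau^2/2-\eta k\tau^2/3+o(u)\big).$$

There are at most $\binom{n^v}{k}\le e^{k+k\tau^2/2}$ choices of $B$, and $e^{O(pL)}$ choices of $(S,\Theta',T,k)$. Since $k\tau^2\asymp uL\ge pL^{3/2}$, w.h.p. none of these events occurs.

On (4), an accepted $B$ has $V\ge(1+2\eta/3)k\tau$, and so $\mu\ge\eta k\tau/3$. Both $R$ and $W$ are positive semidefinite, so $0\le\mathrm{tr}(RW)=O(\sqrt L)$. Therefore $\langle A,B\rangle\gtrsim k\tau|T|/\sqrt L\asymp u$. ∎

Next we show that the search finds as many rows as Definition 1 promises. Let $h_*=h$ if $\mathcal C$ is the net, and $h_*=h_0\le h$ if $\mathcal C=\{I\}$.

**Lemma 3.** *Suppose $(v,m,k,w)$ is visible at level $(1-\epsilon)h_*$, and $N=kv\ge pL$. Suppose also that $A$ is given up to relabelling, or the row graphs are hyperfinite, or $v$ is bounded. If $r$ is a large enough constant, then w.h.p. Step 1 accepts a matrix of size $u\gtrsim N$ for every $S$.*

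*Proof.* On (4), removing the columns $S$ changes each $x_i^T\Theta'x_j$ by $O(L)=o(\sigma)$, and changes $\sigma$ by a factor $1+o(1)$. We may therefore work once with $S=\varnothing$ and the exact normalization $\sigma$, provided we obtain scores of at least $(1+2\eta-o(1))\tau$. Fix a candidate with $\mathrm{tr}(RW)\ge(1-o(1))\sqrt{2h_*}$, and put $h_1=h_*/(1+\epsilon/4)$.

*Bounded $v$.* In this case we only use visibility at level $h_1$. A constant fraction of the $m$ sets share one template, with placements $B_j$ satisfying $\langle A,B_j\rangle\ge(1-\eta)\sqrt w$. Write their scores as $\mu_j+\xi_j$, where $\mu_j=\langle A,B_j\rangle\mathrm{tr}(RW)$. By Lemma 1,

$$\mathbb Ee^{\lambda\xi_j+\lambda'\xi_{j'}}=e^{(\lambda^2+\lambda'^2)/2+o(1)}\tag{5}$$

uniformly over $j\ne j'$ and $\lambda,\lambda'=O(\sqrt L)$. Take $\lambda=(\sqrt{2\log(m/k)}-1)_+$ and define

$$V_j=e^{\lambda\xi_j-\lambda^2/2}\,\mathbf 1\{|\xi_j-\lambda|\le1\}.$$

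Then $0\le V_j\le e^{\lambda^2/2+\lambda}\le m/k$.

Tilt the law by $e^{\lambda(\xi_j+\xi_{j'})}$. By (5), the moment generating function of $(\xi_j-\lambda,\xi_{j'}-\lambda)$ then converges to that of two independent standard normals. The same argument applies to a single index. Hence, uniformly, $\mathbb EV_j\to\theta$ and $\mathbb EV_jV_{j'}\to\theta^2$, where $\theta=\mathbb P(|\mathcal N(0,1)|\le1)$.

It follows that $\mathrm{Var}\sum_jV_j=o(m^2)+O(m^2/k)=o(m^2)$. So w.h.p. $\sum_jV_j\gtrsim m$, and at least a constant multiple of $k$ of the $V_j$ are nonzero. Their scores are at least

$$(1-\eta-o(1))\sqrt{2h_*w}+\sqrt{2\log(m/k)}-2\ \ge\ (1+2\eta-o(1))\tau .$$

Here we used (2), the bound $(1-\eta)\sqrt{h_*/h_1}\ge1+8\eta$, and $\sqrt{2h_1w}\ge\tau/4$, which follows from (3).

A greedy packing is at least a $1/v$ fraction as large as any other. Replacing $k$ by a small constant multiple changes $\tau$ by $o(1)$, so a matrix of size $\gtrsim N$ is accepted.

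*Large $v$.* If $v$ exceeds a constant depending on $\epsilon$, then (3) gives $h_*w\ge(1+\epsilon/2)vL$. The union $U$ of $k$ of the sets thus satisfies

$$|U|=N,\qquad h_*w(U)\ge(1+\epsilon/2)NL.\tag{6}$$

If $A$ is given up to relabelling, its heaviest $N$-set is a template. By Lemma 1 and Chernoff's bound, w.h.p. its true placement scores at least

$$(1-o(1))\sqrt{2h_*w(U)}-\sqrt N\ge(1+2\eta)\sqrt{2NL}.$$

So a matrix of size $N$ is accepted, with $k=1$.

If instead the graphs are hyperfinite, split $U$ using $\delta=\epsilon\kappa^{-6}/4$. This lowers $h_*w(U)$ by at most $\epsilon NL/8$. By (6), the parts $U'$ with $h_1w(U')\ge|U'|L$ contribute at least $\epsilon NL/8$ to what remains. Each contributes $O(L)$, so $m'\gtrsim N$ of them have a common bounded size $v'$. The tuple $(v',m',m',v'L/h_1)$ is visible at level $h_1$, and the bounded case applies. ∎

**Lemma 4.** *W.h.p., for every $S$ that reaches Step 2,*

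$$(\hat DX_S^T\tilde BX_S\hat D)_{ab}=\rho\big(2\langle A,B\rangle+o(u)\big)\Theta_{ab}+O(\sqrt{uL}).$$

*Proof.* Condition on the other columns $X_{-S}$, which determine $B$ and $\Pi$. By (4), we may assume that $\|X_{-S}\|=O(\sqrt n)$ and $\max_iH_{ii}=O(pL/n)=o(1)$.

Put $D=C_{SS}$. The conditional precision of $X_S$ is $I\otimes D-\rho A\otimes\Theta_{SS}$. The Gaussian conditioning formula gives

$$X_S=-X_{-S}C_{-S,S}D^{-1}+M+G.$$

Here $M$ is fixed by the conditioning, $\|M\|_F=O(\rho\sqrt n)$, and $G$ is centred Gaussian. Up to $O(\rho^2)$ in operator norm, the covariance of $G$ is

$$I\otimes D^{-1}+\rho A\otimes D^{-1}\Theta_{SS}D^{-1}.$$

Consider any symmetric $Q=\Pi Q\Pi$ with $\|Q\|=O(1)$ and $\|Q\|_F^2=O(u')$, where $u'\ge n^{2/3}$. It annihilates the first term of $X_S$. The mean $M$ and the covariance remainder contribute $O(\rho^2n)=O(\sqrt{u'})$ to $X_S^TQX_S$. The cross term has standard deviation $O(\rho\sqrt n)$. By Hanson–Wright, with probability $1-O(n^{-3})$,

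$$X_S^TQX_S=\mathrm{tr}(Q)D^{-1}+\rho\,\mathrm{tr}(QA)\,D^{-1}\Theta_{SS}D^{-1}+O(\sqrt{u'L}).\tag{7}$$

Taking $Q=\Pi$ and $u'=n$ gives $\hat D=D+O(n^{-1/3})$.

Now take $Q=\tilde B$ and $u'=u$. This matrix has trace zero, $\|\tilde B\|\le2\|B\|$ and $\|\tilde B\|_F\le\|B\|_F$. Since $B$ is supported on $u$ rows, we have $\|HB\|_F^2\le u\|B\|^2\max_iH_{ii}=o(u)$, and so $\|HB\|_*=o(u)$. As $\mathrm{tr}(\Pi B)=-\mathrm{tr}(HB)$, this gives $\|\tilde B-B\|_*=o(u)$. Thus

$$\mathrm{tr}(\tilde BA)=2\langle A,B\rangle+o(u).$$

Multiply (7) on both sides by $\hat D$. Replacing $\hat D$ by $D$ in the main term costs $O(\rho un^{-1/3})=O(\sqrt u)$. A union bound over $S$ finishes the proof. ∎

*Proof of Theorems 1(a) and 2.* By Lemma 4, pairs with $\Theta_{ab}=0$ are not reported. Lemmas 2 and 3 give $\langle A,B\rangle\gtrsim u\gtrsim pL/\omega^2$. Since $N^->0$, we also have $\rho^2\asymp h/p\gtrsim L/p$. If $|\Theta_{ab}|\ge\omega$, the main term of Lemma 4 therefore has magnitude $\gtrsim\rho u\omega\gtrsim\sqrt u\,L$, and the pair is reported.

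With $\mathcal C=\{I\}$ and only bounded templates, each search examines $O(n^r)$ placements, so the running time is polynomial. Finally, if $\|\Theta-I\|\to0$ then $\|R-\rho C^{-1}\|=o(\rho)$, which gives $h_0/h\to1$. ∎

### 4.7 The Information in Shuffled Rows

We must now rule out every other way of using the data. The main step shows that, after shuffling, the divergence from independent rows is not much larger than $N$.

**Proposition 1.** *Let $A$ satisfy A2, let $R$ be as in Lemma 1, and put $h=\frac12\|R\|_F^2$. Let $\bar{\mathbb P}$ be the shuffled law with precision $I-A^\pi\otimes R$, and let $\mathbb P_0$ be standard Gaussian. Then every law $\mathbb Q$ satisfies*

$$\mathrm{KL}(\mathbb Q\|\mathbb P_0)\le(L+2)\,\mathrm{KL}(\mathbb Q\|\bar{\mathbb P})+(N^++n^{2/3})L^{O(1)}.$$

The proof compares the true labelling with a random one, and breaks their common edges into pieces. Each piece receives its own fractional moment. Optimizing these moments reproduces the boundary (2).

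*Proof.* Let $\bar\ell=d\bar{\mathbb P}/d\mathbb P_0$ and $k=N^++\lceil n^{2/3}\rceil$. We have $\mathrm{KL}(\mathbb Q\|\mathbb P_0)=\mathrm{KL}(\mathbb Q\|\bar{\mathbb P})+\mathbb E_{\mathbb Q}\log\bar\ell$. The Donsker–Varadhan inequality states that $\mathbb E_{\mathbb Q}f\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}e^f$. It therefore suffices to prove

$$\log\mathbb E_{\bar{\mathbb P}}\,\bar\ell^{\,1/(L+1)}\le kL^{O(1)}.\tag{8}$$

By symmetry, we may take the true row matrix to be $A$. Put $Y_{ij}=z_i^TRz_j$, $\Delta=n^{2/3}L$, and

$$\ell(B)=\exp(\langle B,Y\rangle-h|B|^2).$$

Lemma 1, applied under $\mathbb P_0$, evaluates the normalizing constants and gives $\bar\ell=e^{O(\Delta)}\mathbb E_\pi\ell(A^\pi)$. Under the true law, for $B$ with bounded entries and degree, it gives

$$\log\mathbb Ee^{\langle B,Y\rangle}=2h\langle A,B\rangle+h|B|^2+O(\Delta).\tag{9}$$

*Step 1: pieces.* Consider the graph of edges common to $A$ and $A^\pi$. Call a component *small* if it has at most $r_0=\lceil48/\epsilon^2\rceil$ vertices. On small components, round the weights of $A^\pi$ randomly and without bias to adjacent multiples of $1/\lceil L\rceil$. By Jensen's inequality, $\ell(A^\pi)$ is at most the average of its rounded values, multiplied by a constant $K_0$ for each small component.

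The outcome is described by pieces of two kinds. In both, $\Gamma$ is a subgraph of $A$ with $v$ vertices, and an *embedding* is an injection sending its edges to edges of $A$.

- A *small piece* is a connected $\Gamma$ with $2\le v\le r_0$, together with grid weights $T$ on its edges. Let $\nu$ count the embeddings whose image weights are within $1/\lceil L\rceil$ of $T$. We discard pieces with $\nu=0$, and put $q=K_0\nu(e/n)^v$.
- A *large piece* is a $\Gamma$ whose components all have more than $r_0$ vertices, together with one embedding. Let $T$ be the weights pulled back by this embedding, and put $q=(e/n)^v$.

For a piece $P$, write $t_P=q\,\ell(T)$. A *family* is a set of vertex-disjoint pieces, at most one of which is large.

A uniform permutation extends a given injection on $j$ vertices with probability $(n-j)!/n!\le(e/n)^j$. Consequently

$$\mathbb E_\pi\ell(A^\pi)\le\sum_{\mathcal F}J_{\mathcal F}\prod_{P\in\mathcal F}t_P .$$

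Here $J_{\mathcal F}$ is the average of $\ell(A^\pi_{\rm out})$ over the outcomes producing the family $\mathcal F$, and $A^\pi_{\rm out}$ is the part of $A^\pi$ on non-edges of $A$. We set $J_{\mathcal F}=1$ if there are no such outcomes.

*Step 2: fractional moments.* Choose deterministic exponents $s_P\in[1/L,1]$, and define

$$F_0=\sum_{\mathcal F}J_{\mathcal F}\prod_{P\in\mathcal F}t_P^{s_P},\qquad F_1=\sum_{\mathcal F}\prod_{P\in\mathcal F}t_P^{s_P}.$$

Subsets of families are families. Hence, for every $\mathcal F$,

$$\prod_{P\in\mathcal F}t_P^{1-s_P}\le\Big(\prod_{P\in\mathcal F:\,t_P>1}t_P^{s_P}\Big)^L\le F_1^L .$$

It follows that $(\mathbb E_\pi\ell(A^\pi))^{1/(L+1)}\le(F_0F_1^L)^{1/(L+1)}\le F_0+F_1$.

Apply (9) to each term of $F_0$ and $F_1$. The factor $\ell(A^\pi_{\rm out})$ drops out, because $\langle A,A^\pi_{\rm out}\rangle=0$. We obtain

$$\mathbb E(F_0+F_1)\le e^{O(\Delta)}\exp\Big(\sum_{P\text{ small}}\zeta_P\Big)\Big(1+\sum_{P\text{ large}}\zeta_P\Big),\tag{10}$$

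where, writing $s=s_P$,

$$\zeta_P=q^s\exp\big(2sh\langle A,T\rangle+(s^2-s)h|T|^2\big).$$

*Step 3: small pieces.* Let $A_\Gamma$ be the restriction of $A$ to the edges of $\Gamma$. Let $y$ be $\sqrt h\,|A_\Gamma|$, rounded down to a multiple of $L^{-1/2}$. Let $m$ be the largest number of disjoint $v$-sets with $\sqrt{hw(U)}\ge y$.

Each vertex lies in $O(1)$ small connected subgraphs. By taking a maximal packing, we see that $O(m)$ subgraphs have the given $(v,y)$. Each has $L^{O(1)}$ weightings, and there are $O(L)$ values of $(v,y)$. Thus the small pieces contribute $kL^{O(1)}$ in total, provided we can arrange $m\zeta_P=O(k)$ for each of them.

Every embedding counted by $\nu$ has an image $U$ with $\sqrt{hw(U)}\ge y'$, where $y'=(\sqrt h\,|T|-O(L^{-1/2}))_+$. Define $m'$ from $y'$ as $m$ was defined from $y$. The same packing argument gives $\nu=O(m')$. By Cauchy–Schwarz, $\log(m\zeta_P)\le f(s)+O(1)$, where

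$$f(s)=\log m+s\log(m'/n^v)+2syy'+(s^2-s)y'^2 .$$

Since $f'=O(L)$, the restriction $s\ge1/L$ costs only $O(1)$. It remains to show that $\min_{[0,1]}f\le\log k$.

If $m<k$, take $s=0$. Otherwise, put $t=\sqrt{\log(n^v/k)}$. Because $kv>N_A(h)$, condition (2) fails. Hence $t>y$ and $\log(m/k)\le(t-y)^2$. Likewise $\log(m'/k)\le(t-y')^2$, which is trivial if $m'<k$. Substituting both bounds gives

$$f(s)-\log k\le(t-y-sy')^2 .$$

If $y+y'\ge t$, the right side vanishes for some $s\in[0,1]$. If $y+y'<t$, then $2yy'\le t^2/2$. Using $m,m'\le n$, $v\ge2$ and $k\ge n^{2/3}$, we get

$$f(1)\le(2-v)L+\tfrac12t^2\le L-\tfrac12\log k\le\log k .$$

*Step 4: large pieces.* A large piece on $v$ vertices has at most $v/r_0$ components. The graph of $A$ has at most $ne^{O(j)}$ connected subgraphs on $j$ vertices, and each has at most $nd^j$ embeddings. So there are at most $n^{2v/r_0}e^{O(v)}$ large pieces on $v$ vertices.

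If $(1+\epsilon)h|A_\Gamma|^2\ge vL$, then Definition 1 with $m=k=1$ gives $v\le N^+$. With $s=1$, these pieces contribute $e^{O(N^+L)}$ in total.

For the remaining pieces, take $s=\epsilon/(2+2\epsilon)$. Maximizing the exponent over $T$ gives

$$\zeta_P\le(e/n)^{sv}\exp\Big(\frac{sh|A_\Gamma|^2}{1-s}\Big)\le e^vn^{-\epsilon^2v/12}.$$

By the choice of $r_0$, their sum is $o(1)$. Inserting Steps 3 and 4 into (10) proves (8). ∎

### 4.8 Impossibility

Proposition 1 compares the model with independent rows, but we need to compare two nearby models. To do so, we isolate the perturbation in a separate matrix and make many copies of it. Together the copies barely change $h$, so they must share the information budget of Proposition 1.

Below, $\Lambda$ denotes a bound of the form $(N^++n^{2/3})L^{O(1)}$. By (3), adding $O(1)$ to $h$ can be absorbed by applying Proposition 1 with $\epsilon/3$ in place of $\epsilon$.

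*Proof of Theorem 1(b).* After whitening, the change replaces $R$ by $R+E$, where $\|E\|_F=O(\rho\omega)$. Given $\pi$, let $\Sigma$ and $\Sigma'$ be the covariances before and after the change. Put $j=\lceil p/(\omega^2L)\rceil$, so that $j\|E\|_F^2=O(1)$.

Given $\pi$, draw independent matrices

$$G_0\sim\mathcal N\Big(0,\frac{\Sigma-\eta I}{1-\eta}\Big),\qquad G_1,\dots,G_j\sim\mathcal N\Big(0,I+\frac{\Sigma'-\Sigma}{\eta}\Big).$$

Then $\sqrt{1-\eta}\,G_0+\sqrt\eta\,G_1$ has the changed law $\mathbb P'$. Replacing $G_1$ by independent standard noise gives the original law $\mathbb P$.

Let $\mathbb Q$ be the joint law of $G_0,\dots,G_j$, with $\pi$ unobserved. The chain rule, convexity and data processing give, in turn,

$$\begin{aligned}\mathrm{KL}(\mathbb Q\|\mathbb P_0)&\ge\sum_{i=1}^j\mathbb E\,\mathrm{KL}\big(\mathcal L(G_i\mid G_0,\dots,G_{i-1})\,\|\,\mathcal N(0,I)\big)\\&\ge j\,\mathbb E\,\mathrm{KL}\big(\mathcal L(G_1\mid G_0)\,\|\,\mathcal N(0,I)\big)\ \ge\ j\,\mathrm{KL}(\mathbb P'\|\mathbb P).\end{aligned}\tag{11}$$

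Place the matrices side by side, and compare $\mathbb Q$ with the shuffled model $\bar{\mathbb P}$ for

$$\tilde R=\mathrm{diag}\big(R/(1-\eta),\,E/\eta,\dots,E/\eta\big).$$

We have $\Sigma=I+A^\pi\otimes R+(A^\pi\otimes R)^2\Sigma$ and $\Sigma'-\Sigma=\Sigma'(A^\pi\otimes E)\Sigma$. So, given $\pi$, the covariances of both $\mathbb Q$ and $\bar{\mathbb P}$ are within squared Frobenius distance $O(n\rho^2L)$ of $I+A^\pi\otimes\tilde R$. Both are $I+o(1)$ in operator norm. By the Gaussian formula for KL and convexity, $\mathrm{KL}(\mathbb Q\|\bar{\mathbb P})=O(n^{1/3}L)$.

Finally, $\|\tilde R\|=O(\rho)$ and $\frac12\|\tilde R\|_F^2\le(1+\epsilon/4)h+O(1)$. Proposition 1, with $\epsilon/3$, gives $\mathrm{KL}(\mathbb Q\|\mathbb P_0)\le\Lambda$. By (11),

$$\mathrm{KL}(\mathbb P'\|\mathbb P)\le\Lambda\omega^2L/p .$$

This tends to zero for large enough $K$, since $\beta>2/3$. Pinsker's inequality completes the proof. ∎

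*Proof of Theorem 1(c).* Append $n$ whitened columns with interaction matrix $R'=I_n/\sqrt n$, independent of $X$ given $\pi$. This adds $1/2$ to $h$, so the enlarged law has divergence at most $\Lambda$ from $\mathbb P_0$.

Let $Y'_{ij}=z_i'^TR'z_j'$ be the scores in the new columns, and let $0<t\le1$. Apply the Donsker–Varadhan inequality to $t\langle\hat A,Y'\rangle$. Evaluating both sides by Lemma 1, conditionally on the original columns, gives

$$t\,\mathbb E\langle\hat A,A^\pi\rangle\le\Lambda+t^2dn/4+O(n^{2/3}L).$$

Take $t=\sqrt{\Lambda/n}$. If this exceeds one, the claim is trivial. ∎

## 5 CONSEQUENCES

### 5.1 Explicit Thresholds

Let $A$ be the adjacency matrix of a vertex-transitive graph with at least one edge. Let $e_v$ be the largest number of edges spanned by $v$ vertices, and define

$$g_v(\alpha)=\big(\sqrt{v-\alpha}-\sqrt{1-\alpha}\big)^2,\qquad h_c(\alpha)=L\min_{2\le v\le n}\frac{g_v(\alpha)}{e_v}.$$

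**Corollary 1.** *Assume A1–A4, with such an $A$ and shuffled rows. Let $\omega\le1$ and $p/\omega^2=n^{\alpha+o(1)}$ with $\alpha<1$, and fix $\delta>0$.*

1. *If $h\ge(1+\delta)h_c(\alpha)$, the conclusion of Theorem 1(a) holds.*
2. *If $h\le(1-\delta)h_c(\alpha)$, the conclusion of Theorem 1(b) holds.*
3. *If $h\le(1-\delta)h_c(1)$, every estimated row graph of degree at most $d$ has $o(n)$ correct edges in expectation.*

*Proof.* Take $\epsilon$ small compared with $\delta$. Each $g_v$ is continuous and increasing, and $g_v/v\to1$ uniformly on $[0,1]$ as $v\to\infty$.

For the first claim, let $v$ attain the minimum. Suppose that $v$ is bounded. A random automorphic image of an extremal set meets a given set $U$ with probability at most $v|U|/n$. There are therefore at least $n/v^2$ disjoint images, and (2) holds at level $(1-\epsilon)h$ with $k=\lfloor n^{\alpha+c}\rfloor$ for some $c>0$. If instead $v$ exceeds a large constant, then $e_v/v\le e_n/n$ gives $(1-\epsilon)he_n\ge nL$, so $N^-=n$.

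For the second claim, take a tuple visible at level $(1+\epsilon)h$, with $k=n^{\alpha'}$. It satisfies

$$g_v(\alpha')L\le(1+\epsilon)he_v\le(1-\delta/2)g_v(\alpha)L .$$

This forces $v=O(1)$ and $\alpha'\le\alpha-c$ for some $c>0$, so $N^+=O(n^{\alpha-c})$. The same argument at $\alpha=1$, followed by Theorem 1(c), gives the third claim. ∎

| Row graph | Between-row threshold | Row graph is hidden below |
|---|---|---|
| Perfect matching or cycle | $(3-\sqrt5)/2\approx0.382$ | $1$ |
| Square lattice (torus) | $(3-\sqrt5)/2\approx0.382$ | $1/2$ |
| Disjoint 4-cliques | $(7-\sqrt{13})/12\approx0.283$ | $1/2$ |
| Transitive, 6-regular, girth $\to\infty$ | $1/3$ | $1/3$ |

*Table 1: Limits of $h_c(3/4)/L$ and $h_c(1)/L$, corresponding to $p=n^{3/4}$ and constant $\omega$. The minimizers in the middle column are $v=2,2,4,n$. For the lattice we use $e_v\le2v-2\sqrt v$ for bounded $v$ (Harary & Harborth, 1976).*

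In the first three rows, there is an interval in which the between-row network can be recovered exactly while the row network is almost entirely hidden. In the last row there is no such interval.

### 5.2 The Between-Row/Within-Row Ratio

Andrew et al. (2025) simulate from $yA_0\otimes xB_0+yA_0\oplus x^{-1}C_0$, where $\oplus$ is the Kronecker sum and $x$ is their ratio. Suppose that $A_0$ has constant diagonal, $x\le1$, and the edges of $B_0$ have constant strength. After multiplying by $x$, this is model (1) with

$$\rho=xy,\qquad\Theta=I+xB_0,\qquad\omega\asymp x,\qquad h\asymp x^2y^2p .$$

Under A1–A4, and to the accuracy of Theorem 1, the boundary for recovering $B_0$ is therefore

$$x^2N_A(h)=p .$$

The ratio acts twice: it weakens the edges being sought, and it reduces the number of rows on which they can be measured. When $x\to0$ and the row graphs are hyperfinite, Theorem 2 reaches this boundary in polynomial time without being given $A$.

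### 5.3 When the Shape Must Be Known

Split the rows into $d+1$ equal groups, with $n$ even. Join each pair of groups by an independent uniform perfect matching, and let $A$ be the resulting $d$-regular graph.

**Proposition 2.** *Assume A1, A3 and A4. If this random $A$ is unobserved, Theorem 1(b) holds with $N^+$ computed for a single perfect matching.*

*Proof.* An independent copy of $A$ contains any $j$ given edges with probability at most $(e(d+1)/n)^j$. In the proof of Proposition 1, condition on the true $A$, and average over this copy instead of over $\pi$. Take the pieces to be single edges of $A$, with $q=e(d+1)/n$, and let every set of edges be a family.

Step 2 is unchanged, and there are no large pieces. Step 3 applies with $v=2$, $m=m'=n/2$ and $y=y'=\sqrt h$, which are the values for a perfect matching. The proof of Theorem 1(b) then goes through, conditioning on $A$ in place of $\pi$. ∎

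For example, take $d=6$, $p=n^{3/4}$ and constant $\omega$. Every realization has $N_A(h)=n$ once $h\ge L/3$. So an estimator that is given the unlabelled graph succeeds when $h/L$ stays above $1/3$. Without it, the threshold is $(3-\sqrt5)/2$, by Proposition 2 and Theorem 2(a) with $r=2$. The restriction on the row graph in Theorem 2(a) therefore cannot simply be dropped.

## 6 CONCLUSION

Under A1–A4, the sample size available for the between-row network is determined by the groups of rows that stand out from noise. Definition 1 counts these groups for any bounded-degree row network. No estimator extracts substantially more information than one that finds them and ignores the other row pairs.

The results are asymptotic, and three restrictions remain. The exponent $2/3$ enters both the moment formula and the bound on small pieces, and we make no claim for fewer columns. A non-constant diagonal in $\Psi_1$ gives the rows different marginal laws, which is a source of information that Definition 1 does not count. Finally, we do not know whether the threshold can be reached in polynomial time when $\Theta$ is far from a multiple of the identity.

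## References

Addario-Berry, L., Broutin, N., Devroye, L., & Lugosi, G. (2010). On combinatorial testing problems. *Annals of Statistics*, 38.

Andrew, B., Westhead, D. R., & Cutillo, L. (2025). The strong product model for network inference without independence assumptions. *AISTATS*, PMLR 258.

Bai, Z., & Hsing, T. (2005). The broken sample problem. *Probability Theory and Related Fields*, 131.

Dai, O. E., Cullina, D., & Kiyavash, N. (2019). Database alignment with Gaussian features. *AISTATS*.

DeGroot, M. H., & Goel, P. K. (1980). Estimation of the correlation coefficient from a broken random sample. *Annals of Statistics*, 8.

Donoho, D., & Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32.

Gallager, R. G. (1965). A simple derivation of the coding theorem and some applications. *IEEE Transactions on Information Theory*, 11.

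Gong, S., Wu, Y., & Xu, J. (2026). The broken-sample problem revisited II: Detecting hidden linear dependencies. arXiv:2611.29186.

Greenewald, K., Zhou, S., & Hero, A. (2019). Tensor graphical lasso (TeraLasso). *Journal of the Royal Statistical Society, Series B*, 81.

Harary, F., & Harborth, H. (1976). Extremal animals. *Journal of Combinatorics, Information and System Sciences*, 1.

Hou, Z., & Liu, J. (2026). Recovery thresholds for hidden weighted sparse graphs. arXiv:2606.14335.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6.

Jiao, S., Wu, Y., & Xu, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.

Kalaitzis, A., Lafferty, J., Lawrence, N. D., & Zhou, S. (2013). The bigraphical lasso. *ICML*.

Lee, D., Pernice, F., Rajaraman, A., & Zadik, I. (2025). The fundamental limits of recovering planted subgraphs. *COLT*.

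Lipton, R. J., & Tarjan, R. E. (1980). Applications of a planar separator theorem. *SIAM Journal on Computing*, 9.

Mossel, E., Niles-Weed, J., Sohn, Y., Sun, N., & Zadik, I. (2023). Sharp thresholds in inference of planted subgraphs. *COLT*.

Niu, X., Schramm, T., & Xu, J. (2026). High-dimensional Procrustes matching via tree counts. arXiv:2607.08538.

Rudelson, M., & Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18.

Wang, R., & Hu, J. (2026). Matching Gaussian databases with unknown geometry: From database alignment to graph alignment. arXiv:2612.35029.

Zhou, S. (2014). Gemini: Graph estimation with matrix variate normal instances. *Annals of Statistics*, 42.
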